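\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathcal I}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\HH}{\mathcal H}
\newcommand{\TT}{\mathbb T}
\newcommand{\one}{\mathbf 1}
\newcommand{\blam}{\boldsymbol\lambda}
\newcommand{\Nb}{\overline N}
\DeclareMathOperator{\logit}{logit}

\title[Ising Models with Prescribed Fields]{An FPRAS for Antiferromagnetic Ising Models with Prescribed Fields on Semi-Random Regular Bipartite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give an FPRAS and an approximate sampler for the antiferromagnetic Ising model on random $\Delta$-regular bipartite graphs, for every $\Delta\ge3$ and every positive temperature. The external field may be prescribed vertex by vertex. It need not be bounded or random, and only has to stay away from at most two critical uniform fields. The graph may come from any distribution whose probabilities change by a bounded factor under a switching of two edges, and this distribution may depend on the field. Li and Yang (arXiv, 2026) treated uniformly random graphs of large degree with a small uniform field and $\lambda(1-\beta)\lesssim\Delta^{-1/2}$. Our main estimate is that the Bethe approximation is, on average, within a polynomial factor of the partition function. A branching process on the self-reduction tree then gives arbitrary accuracy.
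\end{abstract}

\maketitle

\section{Introduction}

The Ising model on bipartite graphs is a basic example of a counting problem whose approximability is unresolved. Let $G=(V_L\cup V_R,E)$ be a $\Delta$-regular bipartite graph with $n$ vertices on each side, and put $V=V_L\cup V_R$. For an edge interaction $\beta\in(0,1)$ and external fields $\blam\in(0,\infty)^V$, the antiferromagnetic Ising model has weights, partition function and Gibbs distribution
\[
 w(S)=\beta^{|E(G[S])|}\prod_{v\in S}\lambda_v,\qquad
 Z_G(\blam,\beta)=\sum_{S\subseteq V}w(S),\qquad
 \mu(S)=\frac{w(S)}{Z_G(\blam,\beta)}.
\]
The field is \emph{uniform} if all $\lambda_v$ equal one number $\lambda$.

For uniform fields there are efficient approximation schemes in the tree uniqueness region and on its boundary~\cite{Wei06,LLY13,CJMYZ26}. Outside it, the problem on bipartite graphs of bounded degree is in general $\#\mathsf{BIS}$-hard~\cite{CGG16}. Random graphs are easier. Li and Yang~\cite{LY26} obtained an FPRAS on almost every $\Delta$-regular bipartite graph when $\Delta\ge\Delta_0$, $\lambda\le\lambda_0$ and $\lambda(1-\beta)\le C\Delta^{-1/2}$, and asked about the remaining parameters.

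In their setting all vertices on a side look alike, and a phase can be described by two occupation densities. This description is lost when the field varies or when the graph has hidden communities. We therefore consider a broader question.
\begin{center}
\emph{Is some randomness in the edges enough for efficient counting,\\ with no homogeneity in either the graph distribution or the field?}
\end{center}

Two definitions are needed to state the answer. A \emph{pairing} is a perfect matching between the half-edges $V_L\times[\Delta]$ and $V_R\times[\Delta]$. It defines a $\Delta$-regular bipartite multigraph, whose edges are counted with multiplicity. A \emph{switching} exchanges the right ends of two pairs. A distribution $Q$ on pairings is \emph{$K_0$-smooth} if a switching changes the probability of a pairing by a factor of at most $K_0$. The uniform distribution is $1$-smooth. The distribution proportional to $\prod_{uv\in E}c_{uv}$ is $K_0$-smooth for any choice of $c_{uv}\in[1,\sqrt{K_0}]$. This includes regular block models with any number of hidden blocks.

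A number $\lambda_c$ is \emph{critical} if the map $R\mapsto\lambda_c\bigl(\frac{1+\beta R}{1+R}\bigr)^{\Delta-1}$ has derivative $-1$ at its positive fixed point. Given $\Delta$ and $\beta$, there are at most two critical numbers. The vector $\blam$ is \emph{$\delta$-noncritical} if, for each critical $\lambda_c$, at least $\delta n$ vertices satisfy $|\ln(\lambda_v/\lambda_c)|\ge\delta$.

\begin{theorem}\label{thm:main}
Fix $\Delta\ge3$, $\beta\in(0,1)$, $K_0\ge1$ and $\delta>0$. There are randomized counting and sampling algorithms, running in time polynomial in the input length and $1/\varepsilon$, with the following property. Let $\blam\in(0,\infty)^V$ be any $\delta$-noncritical vector and let $Q$ be any $K_0$-smooth distribution. With probability at least $1-1/n$ over $G\sim Q$, for every $\varepsilon\in(0,1)$, on input $(G,\blam,\varepsilon)$:
\begin{enumerate}
\item the counting algorithm returns $(1\pm\varepsilon)Z_G(\blam,\beta)$ with probability at least $3/4$;
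\item the output of the sampling algorithm is within total variation distance $\varepsilon$ of $\mu$.
\end{enumerate}
The algorithms are not given $Q$, and $Q$ may depend on $\blam$.
\end{theorem}

The hypothesis on $\blam$ refers only to the critical points of the \emph{uniform} model. The theorem applies at any phase transition of the inhomogeneous model, whether continuous or of first order.

\begin{corollary}\label{cor:main}
Fix $\Delta\ge3$, $\beta\in(0,1)$ and any probability distribution on $(0,\infty)$, possibly a point mass. Draw the $\lambda_v$ independently from it, and let $G$ be an independent uniformly random simple $\Delta$-regular bipartite graph. There is an algorithm which, with probability $1-o(1)$ over $(G,\blam)$, is an FPRAS for $Z_G(\blam,\beta)$.
\end{corollary}

Point masses give the theorem of~\cite{LY26} with its three restrictions on $\Delta$, $\lambda$ and $\lambda(1-\beta)$ removed. That theorem also lists $\beta=1$, which is trivial, and $\beta=0$, which is quoted there from~\cite{KOGT26}. We prove nothing new for $\beta=0$.

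\subsection{Overview of techniques}
Complementing one side makes the model ferromagnetic, with fields of both signs. Its Bethe approximation $e^\Phi$ is then an efficiently computable lower bound on the partition function $Z$. We prove that $\E[Ze^{-\Phi}]\le n^{O(1)}$. Conditioning on part of a Gibbs sample turns a smooth distribution of graphs into another smooth distribution. The bound therefore holds along the self-reduction tree, which is enough for counting.

\subsubsection*{\bf Pinning and cavities}
We put a spin in the middle of each edge and sum over these spins one at a time, using the Bethe approximation for the rest. This leads from $e^\Phi$ to $Z$, and we want step $k$ to cost a factor $1+O(1/k)$. After $k$ pins, distinct ends of a bounded cavity interact by $O(1/k)$ on average. The remaining cost is the response of an end to \emph{itself}, through cycles of the graph. We bound this response recursively by the responses at distance $2r$.

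\subsubsection*{\bf Contraction on limiting trees}
Optimality of the Bethe solution shows that the total coefficient of this recursion stays bounded as $r$ grows. To get a contraction we use that a distant end feels only a short interval of fields. Either the messages are spread out, and these intervals rarely overlap, or the instance is asymptotically homogeneous. In the second case the coefficient tends to zero unless the field is a critical uniform one.

\subsection{Related works and discussion}
The method of~\cite{LY26} builds on the hard-core algorithm of Kocurek, Oveis Gharan and Tjowasi~\cite{KOGT26}. Narang and Perkins~\cite{NP26} handle the hard-core model at all fugacities on bipartite spectral expanders. Geisler, Kang, Sarantis and Wdowinski~\cite{GKSW26} use polymer models for the Ising model far inside the non-uniqueness region. Li, Liu, Wang and Yang~\cite{LLWY26} give an FPTAS for the antiferromagnetic Potts model on uniformly random regular bipartite graphs at all temperatures and degrees, which covers the Ising model with zero physical field. These results concern uniform fields.

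With mixed fields the ferromagnetic Ising model is $\#\mathsf{BIS}$-equivalent~\cite{GJ07}. Koehler, Lee and Risteski~\cite{KLR22} allow arbitrary fields on random regular graphs at inverse temperature $O(\Delta^{-1/2})$. For random fields there are algorithms under strong disorder or decay of correlations~\cite{HLPRW21,EEGP23}. On arbitrary graphs, Liu and Yin~\cite{LiuYin26} achieve time $\exp(\widetilde O(n^{1/3}))$. Like them, we combine variational lower bounds with the principle of Sinclair and Jerrum~\cite{SJ89} that coarse estimates on a self-reduction tree suffice.

The Bethe lower bound is due to Ruozzi~\cite{Ruo12}. Its proof by successive pinning, and the convexity theorem that we use, are due to Weller and Jebara~\cite{WJ14}. Lemma~\ref{lem:decouple} is an analogue for Bethe values of the pinning lemma~\cite{Mon08,RT12}, which Coja-Oghlan and Perkins~\cite{CP19} combined with cavities in random graphs. The link between the Bethe Hessian and non-backtracking walks comes from~\cite{WF09}. The idea that ferromagnetic stability controls squared correlations appears in~\cite{KRZ10}.

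Our exponent comes from a compactness argument and is not explicit. We do not treat fields chosen after the graph is revealed, or fields that converge to a critical uniform field without being equal to it.

\subsection{Organization of this paper}
Section~\ref{sec:prelim} sets up the Bethe approximation. Section~\ref{sec:cavity} states the main estimate and develops the cavity recursion. Section~\ref{sec:limit} proves the contraction and the estimate. Section~\ref{sec:alg} contains the algorithm. The appendices give the change of variables and a stability argument.

\subsection*{Statement on AI use}
This paper, including its proofs, was produced by an AI system.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\Delta,\beta,K_0$ unless we indicate otherwise. We write $H$ for binary entropy, $\logit q=\ln\frac q{1-q}$, and $\nabla_p$ for the difference of a function between the values $1$ and $0$ of coordinate $p$. A function is \emph{supermodular} if $F(x\vee y)+F(x\wedge y)\ge F(x)+F(y)$. Maximizing over some coordinates preserves this property. Algorithms are described in real arithmetic; polynomially many bits of precision suffice.

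\subsection{The subdivided model}
Put $m=\Delta n$. Label the pairs of a pairing by $[m]$ uniformly at random, and place a \emph{midpoint} on each. The resulting labelled pairing $\sigma$ attaches one left and one right half-edge to every midpoint. It defines a simple graph $G^\circ$ whose \emph{nodes} are the vertices and midpoints, and whose edges are the half-edges. For a half-edge $a$, let $\bar a$ be the other half-edge at its midpoint. A \emph{swap} exchanges the midpoints of two half-edges of the same side. It changes the probability $Q(\sigma)$ by a factor of at most $K_0$.

Define $J>0$ by $\cosh^2(J/2)=1/\beta$. By Appendix~\ref{app:equiv}, it suffices to study the ferromagnetic model
\begin{equation}\label{eq:model}
 Z=\sum_{x\in\{0,1\}^{V\cup[m]}}\exp\Bigl(\sum_u h_ux_u+J\sum_{uw\in E(G^\circ)}x_ux_w\Bigr).
\end{equation}
Here $h_e=-J$ at midpoints. Up to a constant for each side, $h_v=\ln\lambda_v$ on the left and $h_v=-\ln\lambda_v$ on the right.

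\subsection{The Bethe approximation}
Let $\phi(p,q)$ be the maximum, over couplings $(X,Y)$ of Bernoulli variables with means $p$ and $q$, of $J\E[XY]$ minus their mutual information. Set
\[
 F(q)=\sum_u\bigl(h_uq_u+H(q_u)\bigr)+\sum_{uw}\phi(q_u,q_w),\qquad \Phi=\max_q F(q),
\]
where each $q_u$ ranges over $[0,1]$. To \emph{pin} a node is to fix $q_u\in\{0,1\}$; the other nodes are \emph{free}. If the free nodes span a forest, $F(q)$ is the maximum of expected log-weight plus entropy over distributions with marginals $q$. In that case the approximation is exact.

\begin{theorem}[\cite{Ruo12,WJ14}]\label{thm:WJ}
For a ferromagnetic binary pairwise model with arbitrary fields, $e^\Phi\le Z$. Moreover, for every node $u$, the function $t\mapsto\max\{F(q):q_u=t\}-H(t)$ is convex on $[0,1]$.
\end{theorem}

The theorem applies to pinned models too, since pins can be absorbed into fields. Put
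\[
 f(u)=\ln\frac{1+e^{u+J}}{1+e^u}\in(0,J),\qquad \theta=\tanh(J/4),\qquad\text{so that }0<f'\le\theta<1.
\]
The function $\phi(p,q)+H(p)+H(q)$ is the concave conjugate of the log-partition function of two spins with weight $e^{Jxy+ux+u'y}$. Its gradient is $-(u,u')$, and its Hessian is minus the inverse covariance matrix. The two spins have correlation $\rho=\sqrt{f'(u)f'(u')}\le\theta$. Hence, for $p,q\in(0,1)$,
\begin{equation}\label{eq:phi}
 \partial_1\phi=f(u'),\qquad
 \partial_1^2\phi=\frac{-\rho^2}{(1-\rho^2)p(1-p)},\qquad
 \partial_1\partial_2\phi=\frac{\rho}{(1-\rho^2)\sqrt{p(1-p)q(1-q)}}.
\end{equation}
Thus $\phi$ is symmetric and supermodular, with slopes in $[0,J]$. It is continuous on $[0,1]^2$, with $\phi(0,q)=0$ and $\phi(1,q)=Jq$.

Until Section~\ref{sec:alg}, only midpoints of $G^\circ$ are pinned. Fix one maximizer $q$ for each pinned model. Its free coordinates lie in $(0,1)$. For a half-edge $a$ joining a vertex $v$ to a free midpoint $e$, define the \emph{messages} $s_a=\partial_1\phi(q_e,q_v)$ into $e$ and $t_a=\partial_2\phi(q_e,q_v)$ into $v$. Stationarity gives the belief propagation equations
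\begin{equation}\label{eq:BP}
 s_a=f\Bigl(h_v+\sum_{a'\text{ at }v,\ a'\ne a}t_{a'}\Bigr),\qquad t_a=f(s_{\bar a}-J).
\end{equation}
It also gives $\logit q_e=s_a+s_{\bar a}-J$, so $q_e\in[c,1-c]$. Let $\rho_a$ be the correlation on $a$. It is the geometric mean of $f'$ at the two arguments in~\eqref{eq:BP}. If $e$ is pinned, put $t_a=Jq_e$ and $s_a=\rho_a=0$.

For a path $P$, in $G^\circ$ or in its universal cover, let $\gamma(P)=\prod_{a\in P}\rho_a$. The \emph{effective field} of a node of $P$ is its field plus the messages it receives along edges outside $P$.

\begin{lemma}\label{lem:path}
If all nodes of $P$ are free, then $\gamma(P)$ is the correlation of the end spins in the Ising chain on $P$ with the effective fields. Changing one of these fields by $\tau$ multiplies this correlation by $e^{O(|\tau|)}$, whatever the length of $P$ and the size of the fields.
\end{lemma}
\begin{proof}
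By~\eqref{eq:BP}, the pair marginals of the chain are the optimal couplings. Correlations multiply along a binary Markov chain, which proves the first claim. For the second, split $P$ at the changed node. In each piece the $2\times2$ law of the end spins has one row multiplied by $e^\tau$ and is then normalized. Its correlation is its determinant divided by the square root of the product of its four marginal probabilities. Each of these quantities changes by a factor $e^{O(|\tau|)}$.
\end{proof}

\subsection{Useful inequalities}
The \emph{defect} of a convex function $A$ on $[0,1]$ is $N(A)=A(0)+A(1)-2A(1/2)$. Suppose $A(0)=0$. Concavity of $tA(1)-A(t)$ gives, for $0<t<1$ and any subgradient $A'(t)$,
\begin{equation}\label{eq:convex}
 \min(t,1-t)N(A)\le tA(1)-A(t)\le N(A),\qquad |A'(t)-A(1)|\le\frac{N(A)}{\min(t,1-t)}.
\end{equation}
Suppose also that $A$ has slopes in $[0,J]$, and let
\[
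 \Psi_A(u)=\max_q\bigl[A(q)+H(q)+(u-J)q\bigr].
\]
At a maximizer $q$ the function $A$ is differentiable, and $\logit q=u-J+A'(q)$. Put $S_A(u)=A'(q)$. Every choice of maximizers is nondecreasing in $u$, so $S_A$ is nondecreasing. Let $\kappa_A$ be its Stieltjes measure restricted to $[-3J,4J]$. On this interval $q\in[c,1-c]$, so~\eqref{eq:convex} gives
\begin{equation}\label{eq:mass}
 \kappa_A(\mathbb R)\le CN(A).
\end{equation}
If $\tilde A$ is another such function and $-3J\le u<u+\tau\le4J$, then
\begin{equation}\label{eq:robust}
 S_A(u)\le S_{\tilde A}(u+\tau)+C\|A-\tilde A\|_\infty/\tau.
\end{equation}
Indeed, if $d=S_A(u)-S_{\tilde A}(u+\tau)>0$, then $\Psi_A'-\Psi_{\tilde A}'\ge cd$ almost everywhere on $(u,u+\tau)$, whereas $|\Psi_A-\Psi_{\tilde A}|\le\|A-\tilde A\|_\infty$.

\begin{lemma}\label{lem:fisher}
Let $\Xi:\{0,1\}^R\to\mathbb R$ be supermodular with $|\nabla_p\Xi|\le C$ for all $p$. If $y$ has law proportional to $e^{\Xi(y)}$, then $\sum_{p\ne p'}\E[\nabla_p\nabla_{p'}\Xi]=O(|R|)$.
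\end{lemma}
\begin{proof}
The variables $\Theta_p=(1-y_p)e^{\nabla_p\Xi}-y_p$ are bounded and satisfy $\E[\Theta_pg]=-\E[y_p\nabla_pg]$ for every $g$. For $p\ne p'$, therefore,
\[
 \E[\Theta_p\Theta_{p'}]=-\E\bigl[y_p(1-y_{p'})\nabla_pe^{\nabla_{p'}\Xi}\bigr]\le-c\,\E[\nabla_p\nabla_{p'}\Xi].
\]
Here we used supermodularity, and that $(y_p,y_{p'})=(1,0)$ has conditional probability at least $c$ given the other coordinates. Now expand $\E(\sum_p\Theta_p)^2\ge0$.
\end{proof}

\section{Ising Models on Smooth Random Graphs}\label{sec:cavity}

This section and the next prove the following estimate.

\begin{theorem}\label{thm:bethe}
There is $C_1=C_1(\Delta,\beta,K_0,\delta)$ such that $\E_Q[Ze^{-\Phi}]\le n^{C_1}$ for all $n\ge2$, all $\delta$-noncritical fields and all $K_0$-smooth $Q$.
\end{theorem}

An \emph{instance at level $k$} is a pair $\omega=(\sigma,y)$, where $y\in\{0,1\}^k$ pins the midpoints $1,\dots,k$. Write $\Phi(\omega)$ for its Bethe value and $\Phi(\sigma)$ for the value without pins. Define
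\[
 \ZZ_k=\sum_{\sigma,y}Q(\sigma)e^{\Phi(\sigma,y)-\Phi(\sigma)},\qquad
 \PP_k(\sigma,y)=\frac{Q(\sigma)e^{\Phi(\sigma,y)-\Phi(\sigma)}}{\ZZ_k},\qquad
 \alpha_k=\frac{\ZZ_{k+1}}{\ZZ_k}-1.
\]
Then $\ZZ_0=1$. At level $m$ the free nodes are isolated, so $\ZZ_m=\E_Q[Ze^{-\Phi}]$. Pinning cannot increase $\Phi$, so $\alpha_k\le1$. A swap changes each Bethe value by at most $2J$. Hence
\begin{equation}\label{eq:swap}
 \text{a swap changes $\PP_k(\omega)$ by a factor of at most }K:=K_0e^{4J}.
\end{equation}
In the rest of this section $1\le k<m$, and $\E$ is expectation under $\PP_k$ and any auxiliary random choices.

\subsection{Decoupling of cavities}
A \emph{cavity} is a family of balls in $G^\circ$, centered at specified midpoints and with specified even radii. It is \emph{proper} if the balls are disjoint and induce trees. Its \emph{terminals} are the half-edges joining the balls to the rest of the graph, which we call the \emph{outside}. Each terminal joins a midpoint of a ball to an outside vertex. We specify a terminal by its \emph{position}, namely its ball and the route to it from the center, using the cyclic order of $[\Delta]$ at each vertex. Swapping two terminals of the same side exchanges their positions and changes neither the balls nor the outside.

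For a proper cavity with terminal set $U$ and for $z\in[0,1]^U$, let $\Gamma(z)$ be the maximum, over the free outside coordinates, of the outside terms of $F$ plus $\sum_{b\in U}\phi(z_b,q_{v(b)})$. Here $v(b)$ is the vertex of $b$. Put
\[
 A_b(t)=\Gamma(t\one_b)-\Gamma(0),\qquad N_b=N(A_b),\qquad
 \I=\Gamma(\one)-\Gamma(0)-\sum_{b\in U}A_b(1).
\]
We call $\I$ the \emph{interaction}. Each $A_b$ has slopes in $[0,J]$, and is convex by Theorem~\ref{thm:WJ} applied to a leaf attached along $b$. Since $\Gamma$ is supermodular, the middle expression below is nondecreasing in $z$, and so
\begin{equation}\label{eq:sep}
 0\le\Gamma(z)-\Gamma(0)-\sum_{b\in U}A_b(z_b)\le\I.
\end{equation}
For an improper cavity set $\I=1$ and $N_b=0$.

If we enlarge a cavity by further disjoint balls, the old $\Gamma$ is obtained from the new one by adding the terms of those balls and maximizing over them. So~\eqref{eq:sep} gives \emph{consistency}: each old $A_b$ changes in supremum norm by at most the new interaction.

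For any half-edge $a$, let $A_a^*$ and $N_a^*$ refer to the cavity consisting of its midpoint alone. Let $\Nb_L$ and $\Nb_R$ be the averages of $N_a^*$ over the two sides, and put $\Nb=\Nb_L+\Nb_R$.

In this subsection the constants in $O(1/k)$ may depend on the number and radii of the balls.

\begin{lemma}\label{lem:decouple}
For any cavity with distinct centers, $\E\,\I=O(1/k)$.
\end{lemma}
\begin{proof}
We may assume that $k$ is large, because $\I$ is bounded. Explore the balls one attachment at a time. By~\eqref{eq:swap}, given boundedly many attachments, each outcome of the next one has probability $O(1/m)$. So the cavity is improper with probability $O(1/m)$. Assume from now on that it is proper, and let $R$ be the set of pinned midpoints outside it. Then $|R|\ge k/2$.

By telescoping, $\I$ is a sum of boundedly many terms $\nabla_b\nabla_{b'}\Gamma(z)$ with $z\in\{0,1\}^U$. Fix the positions and the values $z$ in one such term. Choose distinct uniform $p,p'\in R$. Swap $b$ with the half-edge of its side at $p$, and $b'$ with the half-edge of its side at $p'$. Call the result $\omega'$. The balls and $R$ are unchanged.

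Regard the outside value as a supermodular function with a separate Boolean argument for each terminal and each half-edge at $R$. This function is the same for $\omega$ and $\omega'$. In $\omega'$, raising $y_p$ raises two of its arguments, one of which is $b$. We may raise $b$ first or last, so that the other argument has its value from $\omega$ while $b$ is raised. The same holds for $p'$. The mixed difference in $p,p'$ is thus a sum of four nonnegative mixed differences, one of which is the term we started with, provided the two new terminals receive the values $y_p$ and $y_{p'}$. Consequently
\[
 \nabla_b\nabla_{b'}\Gamma^{\omega}(z)\le\sum_{z'\text{ Boolean}}\nabla_p\nabla_{p'}\Gamma^{\omega'}(z').
\]
For fixed $p,p'$ the map $\omega\mapsto\omega'$ is an involution. By~\eqref{eq:swap}, we may replace $\omega'$ by $\omega$ in the expectation of the right side, at the cost of a factor $K^2$.

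Condition on $\sigma$ and on the pins outside $R$. As a function of $y_R$, the difference $\Phi(\omega)-\Gamma(z')$ has oscillation $O(|U|)$. So the conditional law of $y_R$ is within a bounded factor of the law proportional to $e^{\Gamma(z')}$. Lemma~\ref{lem:fisher} bounds the average over $p,p'$ by $O(1/|R|)$.
\end{proof}

The lemma also holds when some centers are independent uniform midpoints, since two centers then coincide with probability $O(1/m)$.

\begin{lemma}\label{lem:relocate}
Let $b,b'$ be terminals in two distinct positions, on sides $i,i'\in\{L,R\}$. Up to a factor $K^2$ in either direction and an additive $O(1/k)$, we have $\E N_b=\E\Nb_i$ and $\E[N_bN_{b'}]=\E[\Nb_i\Nb_{i'}]$. Also $\E[\Nb N_b]\le C\,\E\Nb^2+O(1/k)$.
\end{lemma}
\begin{proof}
Add two balls of radius zero at independent uniform midpoints, and let $d,d'$ be their terminals on sides $i,i'$. By consistency, $N_b$ and $N_{b'}$ change by $O(\I)$, while $N_d=N_d^*+O(\I)$ and $N_{d'}=N_{d'}^*+O(\I)$. Swap $b$ with $d$ and $b'$ with $d'$, and apply~\eqref{eq:swap} and Lemma~\ref{lem:decouple}. The last claim follows by applying the second to $b$ and a terminal at a uniform midpoint.
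\end{proof}

\begin{lemma}\label{lem:message}
Fix a proper cavity. In any instance with the same outside and the same terminal set, a terminal $b$ at a free midpoint satisfies $|s_b-A_b(1)|\le C\sqrt{N_b+\I}$.
\end{lemma}
\begin{proof}
Let $z$ list the marginals of the midpoints of the terminals at the maximizer. Keeping the outside coordinates fixed and using~\eqref{eq:phi} gives $\Gamma(z+\tau\one_b)-\Gamma(z)\ge s_b\tau-C\tau^2$ for $|\tau|\le c$. By~\eqref{eq:sep} and~\eqref{eq:convex}, the left side is at most $A_b(1)\tau+N_b+\I$. Take $\tau=\pm\min\{c,\sqrt{N_b+\I}\}$, or let $\tau\to0$ if $N_b+\I=0$, and recall that $s_b,A_b(1)\in[0,J]$.
\end{proof}

\subsection{The cost of pinning}

\begin{lemma}\label{lem:cost}
We have
\[
 \alpha_k\le C\frac{m-k}m\qquad\text{and}\qquad\alpha_k\le C\,\E\Nb+\frac Ck.
\]
For $2\le j<m-k$ we also have
\[
 \frac{\ZZ_{k+j+1}-\ZZ_{k+1}}{\ZZ_k}\ge cj^2\,\E\Nb^2-O_j(1/k).
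\]
\end{lemma}
\begin{proof}
By definition,
\[
 \frac{\ZZ_{k+j}}{\ZZ_k}=\E\sum_{z\in\{0,1\}^j}e^{\Phi(\sigma,yz)-\Phi(\sigma,y)}.
\]
For $j=1$ the sum is at most $2$. It equals $1$ unless another free midpoint shares a vertex with $k+1$, because otherwise the free component of $k+1$ is a path. By exploration, the exceptional event has probability $O((m-k)/m)$. This is the first bound.

For a midpoint $e$ with half-edges $a,\bar a$, put $B_e(t)=A_a^*(t)+A_{\bar a}^*(t)-Jt$ and
\[
 g_e=\max_t\bigl[tB_e(1)+H(t)\bigr]-\max_t\bigl[B_e(t)+H(t)\bigr].
\]
The first maximum equals $\ln(e^{B_e(0)}+e^{B_e(1)})$. Both are attained in $[c,1-c]$, so~\eqref{eq:convex} gives $g_e\asymp N_a^*+N_{\bar a}^*$. Apply~\eqref{eq:sep}, consistency and Lemma~\ref{lem:decouple} to the balls of radius zero at $k+1,\dots,k+j$. This yields
\[
 \ZZ_{k+j}/\ZZ_k=\E\exp(g_{k+1}+\dots+g_{k+j})+O_j(1/k).
\]
The case $j=1$ and Lemma~\ref{lem:relocate} give the second bound. For the third, subtract the case $1$ from the case $j+1$. As all $g_e\ge0$, the difference of the exponentials is at least $\sum g_eg_{e'}$, summed over $k+2\le e<e'\le k+j+1$. By Lemma~\ref{lem:relocate}, each product has expectation at least $c\,\E\Nb^2-O(1/k)$.
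\end{proof}

\subsection{A recursion for the defect}
For a half-edge $d$, let $W_r(d)$ be the sum of $\gamma(P)$ over non-backtracking walks of length $2r-1$ that start at the midpoint of $d$ and leave along $d$. Define
\begin{equation}\label{eq:Lambda}
 \Lambda_r(\omega)=\max_{x\in\mathbb R}\frac1m\sum_dW_r(d)\,\one\bigl\{|s_d-x|\le3J\theta^r\bigr\}.
\end{equation}

\begin{lemma}\label{lem:recursion}
There is a constant $C_2$, independent of $r$, such that for every $r\ge1$,
\[
 \E\Nb\le C_2\,\E[\Nb\Lambda_r]+O_r\bigl(1/k+\E\Nb^2\bigr).
\]
\end{lemma}
\begin{proof}
Take independent uniform midpoints $e_0,e_1$, and the cavity with radius $2r$ at $e_0$ and radius $0$ at $e_1$. We may assume it is proper, at a cost of $O_r(1/k)$. Let $a$ be the half-edge of a given side at $e_0$, and let $T$ be the branch of the ball that starts with $a$. Let $\partial$ be the set of free midpoints of $T$ at distance $2r$ from $e_0$. Each $e\in\partial$ has a terminal $b(e)$ and an inner half-edge $d(e)$.

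\emph{Step 1: a tree problem.}
Let $F_T(t,q)$ consist of the terms of $F$ on $T$, with $q_{e_0}=t$ and without the node term of $e_0$. By~\eqref{eq:sep}, $A_a^*$ agrees, up to an additive constant and an error $\I$, with
\[
 \tilde A(t)=\max_q\Bigl[F_T(t,q)+\sum_{e\in\partial}A_{b(e)}(q_e)\Bigr].
\]
For $x\in[0,J]^\partial$, consider the Ising model on $T$ with extra fields $x_e$. By exactness on trees, $\max_q[F_T(t,q)+x\cdot q]$ is affine in $t$. Its slope $\ell(x)$ is the message into $e_0$ in this model.

For $i\in\{0,1\}$, let $q^i$ attain $\tilde A(i)$ and let $x_e^i$ be a subgradient of $A_{b(e)}$ at $q_e^i$. Replacing all $A_{b(e)}$ by these tangents gives an affine minorant of $\tilde A$ with slope $\ell(x^i)$ that touches it at $i$. Evaluating both minorants at $1/2$ gives $N(\tilde A)\le\frac12(\ell(x^1)-\ell(x^0))$. Therefore
\begin{equation}\label{eq:step1}
 N_a^*\le C\I+\sum_{e\in\partial}\sup_{x\in[x^0,x^1]}|\partial_e\ell(x)|\cdot|x_e^1-x_e^0|,
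\end{equation}
where $[x^0,x^1]$ is the line segment. Now replace every function except $A_{b(e)}$ by its tangent, and maximize over all coordinates except $q_e$. This shows that $q_e^i$ attains $\Psi_{A_{b(e)}}(u_e^i)$, where $u_e^i\in[0,J]$ is the message into $e$ along $d(e)$ in the tree model with fields $x^i$ and with $e_0$ pinned to $i$. So $x_e^i$ is a value of $S_{A_{b(e)}}(u_e^i)$, and~\eqref{eq:convex} gives
\begin{equation}\label{eq:slope}
 |x_e^i-A_{b(e)}(1)|\le CN_{b(e)}.
\end{equation}

\emph{Step 2: moving one terminal.}
Fix the position of $e$, and a small $\eta=\eta(r)>0$. Let $\mathcal E_e$ be the event $\I+\sum_{b\ne b(e)}N_b\le\eta$. The summand for $e$ in~\eqref{eq:step1} is at most $CN_{b(e)}$. By Markov's inequality and Lemmas~\ref{lem:decouple} and~\ref{lem:relocate}, its expectation outside $\mathcal E_e$ is $O_r(1/k+\E\Nb^2)$.

Suppose $\mathcal E_e$ holds. Let $\omega'$ be obtained by swapping $b(e)$ with the terminal of the same side at $e_1$. By Lemma~\ref{lem:message} and~\eqref{eq:slope}, for every other $e'\in\partial$, both $x_{e'}^0$ and $x_{e'}^1$ are within $C\sqrt\eta$ of $s_{b(e')}(\omega')$. The equations~\eqref{eq:BP} are $\theta$-Lipschitz in each message. So, with $\tau=J\theta^r$ and $u=s_{d(e)}(\omega')$,
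\[
 |u_e^i-u|\le J\theta^{2r-1}+O_r(\sqrt\eta)<2\tau
\]
when $\eta$ is small enough. The first term accounts for the message leaving $e_0$. In $\omega'$ the half-edge $b(e)$ is at $e_1$, so by consistency its function $A^*$ is within $\I$ of $A_{b(e)}$. Let $\kappa=\kappa_{A^*}$. Two applications of~\eqref{eq:robust} give
\[
 |x_e^1-x_e^0|\le\kappa([u-3\tau,u+3\tau])+O_r(\I).
\]

Let $P_e$ be the path from $e$ to the vertex of $a$. The derivative $\partial_e\ell(x)$ is the change in the mean spin at $e$ when the spin at $e_0$ goes from $0$ to $1$. Give $e_0$ field zero in the tree model. Its variance is then at least $c$. So the derivative is at most $C$ times the correlation of $e_0$ and $e$, and hence at most $C$ times the correlation along $P_e$. The effective fields on $P_e$ differ from those of $\omega'$ by $O(1)$ at the two ends and by $O_r(\sqrt\eta)$ elsewhere. For small $\eta$, Lemma~\ref{lem:path} gives $0\le\partial_e\ell(x)\le C\gamma^{\omega'}(P_e)$, with $C$ independent of $r$. On $\mathcal E_e$ the summand for $e$ is thus at most
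\begin{equation}\label{eq:step2}
 C\gamma^{\omega'}(P_e)\,\kappa([u-3\tau,u+3\tau])+O_r(\I).
\end{equation}

\emph{Step 3: averaging.}
The main term of~\eqref{eq:step2} is a nonnegative function of $\omega'$, the centers and the position. By~\eqref{eq:swap} we may evaluate it at $\omega$ instead, losing a factor $K$. Then $\kappa$ belongs to a half-edge at $e_1$, which is independent of $e_0$ given $\omega$. Sum over positions and average over $e_0$. Each walk counted by $W_r(d)$ arises from at most $\Delta-1$ choices of $a$, and for any measure $\kappa$,
\[
 \frac1m\sum_dW_r(d)\,\kappa([s_d-3\tau,s_d+3\tau])\le\Lambda_r\,\kappa(\mathbb R).
\]
By~\eqref{eq:mass}, the average of $\kappa(\mathbb R)$ over $e_1$ is at most $C\Nb$. Summing over the two sides of $a$ finishes the proof.
\end{proof}

\section{Contraction on Limiting Trees}\label{sec:limit}

To use Lemma~\ref{lem:recursion} we need $\Lambda_r$ to be small. We show this for local limits of instances.

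Let $\TT$ be the subdivided $\Delta$-regular tree, rooted at a midpoint, with left and right vertices and a cyclic order at each vertex. For each midpoint $e$ of $G^\circ$ there is a unique covering map from $\TT$ to the component of $e$ that sends the root to $e$ and respects sides and cyclic orders. Pull back the following \emph{marks}: the vertex fields, viewed in $[-\infty,\infty]$; the status of each midpoint (free, $0$ or $1$); and the messages $s_a$. Let $\pi_\omega$ be the law of the marks for uniform $e$. Let $\mathcal P$ be the weak closure of the set of all $\pi_\omega$ with $\delta$-noncritical fields. It is compact and metrizable.

The image of any fixed midpoint of $\TT$ is a bijective function of $e$. So every $\pi\in\mathcal P$ is invariant under moving the root. Equations~\eqref{eq:BP} hold $\pi$-almost surely. The quantities $t_a,\rho_a,\gamma(P)$ are continuous functions of finitely many marks, with $\rho_a=0$ next to an infinite field. We write $\pi[\cdot]$ for expectation. Formula~\eqref{eq:Lambda} extends to $\mathcal P$, with $\frac1m\sum_d$ replaced by the $\pi$-expectation of the sum over the two root edges. The maximum may be restricted to $x\in[0,J]$, so $\Lambda_r$ is bounded and upper semicontinuous.

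Deleting an edge $a$ splits $\TT$ into a vertex side and a midpoint side. Let $X_a$ and $Y_a$ record, for these two sides, the fields, the statuses and the messages directed towards $a$. Messages on $a$ itself are not recorded. Call $\pi$ \emph{quasi-independent} if, for every $a$,
\begin{equation}\label{eq:QI}
 K^{-1}\,\mathrm{Law}(X_a)\otimes\mathrm{Law}(Y_a)\le\mathrm{Law}(X_a,Y_a)\le K\,\mathrm{Law}(X_a)\otimes\mathrm{Law}(Y_a).
\end{equation}
If a path lies on one side of $a$, then its weight $\gamma$ is within a constant factor of a function of the data of that side. To see this, replace the one message that reaches it from the direction of $a$ by zero and apply Lemma~\ref{lem:path}.

\begin{proposition}\label{prop:contract}
If $\pi\in\mathcal P$ is quasi-independent, then $\Lambda_r(\pi)\le C$ for all $r$, and $\Lambda_r(\pi)\to0$ as $r\to\infty$.
\end{proposition}

We fix such a $\pi$ in the next two subsections.

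\subsection{Growth of path weights}
For $i\ge1$, let $U_i^L$ and $U_i^R$ be the sums of $\gamma(P)$ over paths of length $4i$ leaving the root to the left and to the right. Reversing paths shows that they have the same expectation, which we call $w_i$. If $w_1=0$, the proposition is immediate. Assume $w_1>0$, and let $p>0$ be the probability that the root is free.

Splitting a path at a midpoint gives $w_{i+j}=\pi[U_i^LU_j^R]$. Let $a$ be the left root edge. By Lemma~\ref{lem:path}, $U_i^L$ is comparable to a function of $X_a$ times the indicator that the root is free. Likewise $U_j^R$ is comparable to a function of $Y_a$ that vanishes unless the root is free. So~\eqref{eq:QI} gives $pw_{i+j}\asymp w_iw_j$. Fekete's lemma, applied in both directions, gives a number $\xi>0$ with
\begin{equation}\label{eq:growth}
 w_i\asymp p\,\xi^i\qquad(i\ge1).
\end{equation}

\begin{lemma}\label{lem:stable}
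We have $\xi\le1$.
\end{lemma}

This follows from the second-order optimality of the Bethe maximizer; the proof is in Appendix~\ref{app:stable}. Deleting edges from a path can only increase its weight. Hence, for every edge $d$,
\begin{equation}\label{eq:Wbound}
 \pi[W_r(d)]\le C\quad\text{for all }r,\qquad\text{and}\qquad\pi[W_r(d)]\to0\quad\text{if }\xi<1.
\end{equation}
This proves the first claim of Proposition~\ref{prop:contract}.

\subsection{Constant and non-constant messages}
The second claim follows from~\eqref{eq:Wbound} and the next two lemmas.

\begin{lemma}\label{lem:constant}
If $t_a$ is almost surely constant for both root edges $a$, then $\xi<1$.
\end{lemma}
\begin{proof}
A free midpoint sends messages in $(0,J)$ and a pinned one sends $0$ or $J$. Since $p>0$, almost surely no midpoint is pinned. As $f$ is injective on $[-\infty,\infty]$, equations~\eqref{eq:BP} show that $s_a$, and then $h_v$, is constant on each side. The two fields are finite because $w_1>0$. Let $\lambda_L,\lambda_R$ be the corresponding values of $\lambda_v$.

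The marginals are now three constants, one for each type of node. They maximize $F/n$ among all such triples for the fields $\lambda_L,\lambda_R$. Otherwise, in an instance with $\pi_\omega$ close to $\pi$, we could increase $F$ by using a better triple on all nodes except the vanishing fraction that are pinned or have atypical fields.

Put $\psi(x)=\ln\frac{1+e^x}{1+\beta e^x}$ and $D=\Delta-1$. Sum out the midpoints and return to the original spins. The stationary triples then correspond, continuously and injectively, to fixed points of the two-step tree recursion
\[
 g(x)=\ln\lambda_L-D\psi(y(x)),\qquad y(x)=\ln\lambda_R-D\psi(x).
\]
Let $x$ be the fixed point of our triple and let $y=y(x)$. For the two root edges $a,\bar a$ we have $\xi=D^2\rho_a^2\rho_{\bar a}^2$. This is $D^2$ times the product of $f'$ at the four arguments occurring in~\eqref{eq:BP}, so $\xi=g'(x)$.

Suppose $\xi=1$. We claim that $g''(x)=0$. If not, $x$ is an isolated fixed point, so our triple is a strict local maximum. A nearby local maximum then exists after every small change of $\lambda_L$. But a small change in one direction removes all fixed points of $g$ near $x$. This proves the claim.

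The function $\zeta=(\psi')^{-1/2}$ satisfies $(1-\beta)\zeta(x)^2=e^{-x}+1+\beta+\beta e^x$. It is strictly log-convex, and hence strictly convex. We have $g'(x)=D^2/(\zeta(x)\zeta(y))^2$. Thus $g'(x)=1$ gives $\zeta(x)\zeta(y)=D$ and $y'(x)=-\zeta(y)/\zeta(x)$. The equation $g''(x)=0$ now reads $\zeta'(x)=\zeta'(y)$. So $x=y$, $\lambda_L=\lambda_R$ and $D\psi'(x)=1$. The field is therefore almost surely equal to a critical number. This is impossible in a limit of $\delta$-noncritical vectors.
\end{proof}

\begin{lemma}\label{lem:spread}
If $t_a$ is not almost surely constant for some root edge $a$, then $\Lambda_r(\pi)\to0$.
\end{lemma}
\begin{proof}
Let $\nu$ be the law of $t_a$. Choose $\epsilon>0$ so that every closed interval of length $\epsilon$ has $\nu$-measure at most $1-\epsilon$. Choose an even $\ell\ge2$ with $J\theta^\ell\le\epsilon/2$. Fix $j\ge1$ and $H_0>0$, and let $r$ be large.

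Fix a root edge $d$ and a path $P$ counted by $W_r(d)$. Among its first $j\ell$ vertices, select $v_1,\dots,v_j$ on the side of $a$, in order and at consecutive distances $2\ell$. Since $\Delta\ge3$, we can choose an edge $a_i\notin P$ at each $v_i$. The \emph{data} of $P$ are the fields and statuses on $P$ and the messages entering it. They determine $\gamma(P)$, and they determine $s_d$ when $\gamma(P)>0$.

The message $t_{a_i}$ is a function of $Y_{a_i}$, and the other data are functions of $X_{a_i}$. Changing $t_{a_i}$ changes $\gamma(P)$ by a bounded factor. Consider the probability measure proportional to $\gamma(P)\,d\pi$, ignoring paths with $\pi[\gamma(P)]=0$. By~\eqref{eq:QI}, under this measure the conditional law of $t_{a_i}$ given the other data dominates $c\nu$. The same is then true given any part of the other data.

Condition on all data except $t_{a_1},\dots,t_{a_j}$, and suppose that the first $j\ell$ vertices have $|h_v|\le H_0$. By~\eqref{eq:BP}, $s_d=F_i(t_{a_i}+t_i')$, where $t_i'$ is the message reaching $v_i$ from the far end of $P$. The function $F_i$ depends only on $t_{a_1},\dots,t_{a_{i-1}}$, and its derivative on $[0,2J]$ is at least some $c(j,\ell,H_0)>0$. As the later selected messages vary, $t_i'$ stays in a fixed interval of length $J\theta^{2\ell-1}\le\epsilon/2$.

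For large $r$ and any $x$, the event $|s_d-x|\le3J\theta^r$ therefore confines each $t_{a_i}$ to an interval of length $\epsilon$ determined by the earlier ones. Its conditional probability is at most $(1-c\epsilon)^j$.

If one of the first $j\ell$ vertices has $|h_v|>H_0$, the edges of $P$ at that vertex have $\rho\le\vartheta(H_0)$, where $\vartheta(H_0)\to0$ as $H_0\to\infty$. Applying~\eqref{eq:Wbound} to the part of the path after these $j\ell$ vertices bounds the total expected weight of this case by $C\Delta^{j\ell}\vartheta(H_0)$. Summing over $P$ and using~\eqref{eq:Wbound} again,
\[
 \limsup_{r\to\infty}\Lambda_r(\pi)\le C(1-c\epsilon)^j+C\Delta^{j\ell}\vartheta(H_0).
\]
Let $H_0\to\infty$ and then $j\to\infty$.
\end{proof}

\subsection{Accuracy of the Bethe approximation}

\begin{proof}[Proof of Theorem~\ref{thm:bethe}]
We show that there is an integer $M$, depending only on $\Delta,\beta,K_0,\delta$, such that
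\begin{equation}\label{eq:goal}
 \alpha_k\le M/k\qquad\text{whenever }M^2\le k<m.
\end{equation}
The theorem follows, because then $\ZZ_m\le2^{M^2}\prod_{k=1}^m(1+M/k)\le2^{M^2}(em)^M$.

Suppose there is no such $M$. For each $M$ choose $n$, fields and $Q$ violating~\eqref{eq:goal}, and let $k$ be the \emph{largest} violating level. All limits below are as $M\to\infty$, and $\E$ refers to $\PP_k$.

\emph{Step 1: the error terms are negligible.}
Since $\alpha_k>M/k$, Lemma~\ref{lem:cost} gives $m-k\ge cM$ and, for large $M$, $\E\Nb\ge cM/k$. Fix $j\ge2$. By maximality of $k$, and since $M/k\le1/M$,
\[
 \frac{\ZZ_{k+j+1}-\ZZ_{k+1}}{\ZZ_k}\le2\bigl((1+M/k)^j-1\bigr)\le\frac{4jM}k
\]
for large $M$. Lemma~\ref{lem:cost} now gives $\E\Nb^2\le CM/(jk)+O_j(1/k)$. As $j$ is arbitrary,
\begin{equation}\label{eq:negligible}
 1/k+\E\Nb^2=o(\E\Nb).
\end{equation}
Define a new expectation by $\widetilde\E[\,\cdot\,]=\E[\Nb\,\cdot\,]/\E\Nb$. Along a subsequence, the law of $\pi_\omega$ under $\widetilde\E$ converges to the law of a random $\pi\in\mathcal P$.

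\emph{Step 2: $\pi$ is almost surely quasi-independent.}
Let $a,a'$ be independent uniform half-edges of one side, and let $\omega'$ be obtained by swapping them. Let $e$ be an independent uniform midpoint. Consider the cavity with balls of radius $2r$ around $e$ and the midpoints of $a$ and $a'$. When it is proper, its outside and terminal set are the same in $\omega$ and $\omega'$.

For $r=0$, consistency and Lemma~\ref{lem:decouple}, averaged over $e$, give
\begin{equation}\label{eq:Nstable}
 \E|\Nb(\omega')-\Nb(\omega)|=O(1/k)=o(\E\Nb).
\end{equation}
For fixed $r\ge1$, Lemmas~\ref{lem:decouple} and~\ref{lem:relocate} and~\eqref{eq:negligible} give $\widetilde\E[\I+\sum_bN_b]\to0$. By Lemma~\ref{lem:message}, the messages entering the balls in $\omega$ and in $\omega'$ differ by $o(1)$ in probability under $\widetilde\E$. Through~\eqref{eq:BP}, these messages determine all messages in the balls in a Lipschitz way. The ball at $e$ shows that the distance between $\pi_{\omega'}$ and $\pi_\omega$ tends to zero in probability. The other two balls show that, to any fixed depth, $(X_a,Y_a)$ in $\omega'$ is asymptotically equal to $(X_a,Y_{a'})$ in $\omega$.

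Let $f_1,f_2\ge0$ be continuous functions of finitely many marks, and let $\Xi\ge0$ be continuous on $\mathcal P$. By~\eqref{eq:swap}, the expectation of $\Nb\,\Xi(\pi_\omega)f_1(X_a)f_2(Y_a)$ changes by a factor of at most $K$ when the expression is evaluated at $\omega'$. Divide by $\E\Nb$ and pass to the limit, using~\eqref{eq:Nstable} and the previous paragraph. We find that the expectations, over the random $\pi$, of
\[
 \Xi(\pi)\,\pi[f_1(X_a)f_2(Y_a)]\qquad\text{and}\qquad\Xi(\pi)\,\pi[f_1(X_a)]\,\pi[f_2(Y_a)]
\]
are within a factor $K$ of each other, where $a$ is now the root edge of the chosen side. Since $\Xi$ is arbitrary, the two coefficients of $\Xi(\pi)$ are almost surely within a factor $K$. This holds simultaneously for a countable dense family of $f_1,f_2$. It extends to measurable rectangles, and by the monotone class theorem to all measurable sets. This is~\eqref{eq:QI} at the root edges, and by invariance at every edge.

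\emph{Step 3: contradiction.}
Divide Lemma~\ref{lem:recursion} by $\E\Nb$. By~\eqref{eq:negligible}, $1\le C_2\widetilde\E\Lambda_r+o(1)$ for each fixed $r$. By upper semicontinuity, the expectation of $\Lambda_r(\pi)$ is at least $1/C_2$ for every $r$. Proposition~\ref{prop:contract} and dominated convergence show that this expectation tends to zero. This contradiction proves~\eqref{eq:goal}.
\end{proof}

\section{Design of the Approximation Algorithm}\label{sec:alg}

Order the $2n$ vertices. For a binary string $y$ of length at most $2n$, let $Z(y)$ and $\Phi(y)$ be the partition function and the Bethe value of~\eqref{eq:model} with the first $|y|$ vertices pinned to $y$. Put $\mu(y)=Z(y)/Z$ and
\[
 R(\sigma)=\sum_y\mu(y)\,Z(y)e^{-\Phi(y)}.
\]

\begin{lemma}\label{lem:R}
Under the hypotheses of Theorem~\ref{thm:main}, for $n\ge2$, there is $R_0=n^{O_\delta(1)}$ such that $R(\sigma)\le R_0$ with probability at least $1-1/n$.
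\end{lemma}
\begin{proof}
Fix $y$. The distribution $Q_y(\sigma)\propto Q(\sigma)\mu_\sigma(y)$ is $K_0e^{4J}$-smooth. Send the fields of the first $|y|$ vertices to $\pm\infty$ according to $y$. The field vector is eventually $\delta$-noncritical, and $Ze^{-\Phi}\to Z(y)e^{-\Phi(y)}$ for every $\sigma$. Theorem~\ref{thm:bethe} is uniform in the fields, so $\E_{Q_y}[Z(y)e^{-\Phi(y)}]\le n^{C_1}$, where $C_1$ now corresponds to smoothness $K_0e^{4J}$. The numbers $\E_Q\mu(y)$ sum to $1$ for each length. Thus $\E_QR\le(2n+1)n^{C_1}$, and Markov's inequality applies.
\end{proof}

\begin{lemma}\label{lem:B}
One can compute in polynomial time a number $B(y)\in[e^{\Phi(y)},2e^{\Phi(y)}]$ that does not increase when $y$ is extended and equals $Z(y)$ when $|y|=2n$.
\end{lemma}
\begin{proof}
Restrict each $q_u$ to a uniform grid in $[0,1]$ of mesh $\tau$, including the endpoints. Round a maximizer to the grid, moving each coordinate in the direction of the sign of its field. The field terms do not decrease, and the other terms change by $O(n(H(\tau)+\tau))$ in total. This is at most $\ln2$ for some $\tau=1/\mathrm{poly}(n)$. A sum of unary and pairwise supermodular functions on a product of chains can be maximized by one minimum cut~\cite{SF06}; this use of it is from~\cite{WJ13}. Twice the exponential of the grid optimum lies in the required interval.

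Take the minimum of these estimates over the prefixes of $y$. It still lies in the interval, because $\Phi$ does not increase under pinning. When $|y|=2n$, the free nodes are isolated, and we use the exact value $Z(y)=e^{\Phi(y)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A \emph{trial} starts at the empty string. From each reached string $y$ with $|y|<2n$, it reaches each of the two extensions $y'$ independently with probability $B(y')/B(y)$. A string $y$ is then reached with probability $B(y)/B(\emptyset)$. Let $X$ be the number of reached strings of full length. Then $\E X=Z/B(\emptyset)$. Grouping pairs of full strings by their longest common prefix gives
\[
 \frac{\E X^2}{(\E X)^2}\le\frac{B(\emptyset)^2}{Z^2}\sum_y\frac{B(y)}{B(\emptyset)}\Bigl(\frac{Z(y)}{B(y)}\Bigr)^2
 =\frac{B(\emptyset)}Z\sum_y\mu(y)\frac{Z(y)}{B(y)}\le2R,
\]
where we used $B(y)\le2Z(y)$ from Theorem~\ref{thm:WJ}. The same inequality bounds the expected number of reached strings by $2(2n+1)Ze^{-\Phi}\le2(2n+1)R$.

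Assume $R\le R_0$, an event that does not depend on $\varepsilon$. Run $T=\lceil32R_0/\varepsilon^2\rceil$ independent trials, and let $X_{\mathrm{tot}}$ be the total number of full strings reached. Its relative variance is at most $\varepsilon^2/16$. By Chebyshev's inequality, $B(\emptyset)X_{\mathrm{tot}}/T=(1\pm\varepsilon)Z$ with probability at least $15/16$.

To sample, return a uniform member of the multiset of full strings reached, or an arbitrary string if there is none. For a set $\mathcal A$ of full strings, let $X_{\mathcal A}$ count the members of the multiset in $\mathcal A$. Then $\E X_{\mathcal A}/\E X_{\mathrm{tot}}=\mu(\mathcal A)$. Given the trials, the probability of returning a member of $\mathcal A$ differs from $X_{\mathcal A}/\E X_{\mathrm{tot}}$ by at most $|X_{\mathrm{tot}}/\E X_{\mathrm{tot}}-1|$. So the total variation error is at most $\varepsilon/4$.

Finally, abort if more than $32(2n+1)R_0T/\varepsilon$ strings are reached. The running time is then polynomial on every input, and when $R\le R_0$ an abort has probability at most $\varepsilon/16$. Appendix~\ref{app:equiv} translates both outputs to the original model.
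\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Suppose the distribution is not a point mass at a critical number. By the law of large numbers, there is $\delta>0$ such that $\blam$ is $\delta$-noncritical with probability $1-o(1)$. Apply Theorem~\ref{thm:main} to the uniform pairing. This pairing is simple with probability bounded away from zero, and conditioned on being simple it gives the uniform graph~\cite{Wor99}. In the remaining case the model lies exactly at the uniqueness threshold, where an FPRAS on all $\Delta$-regular graphs is known from the polynomial mixing theorem of~\cite{CJMYZ26}.
\end{proof}

\appendix

\section{Equivalence of Models}\label{app:equiv}
Encode $S$ by $x_u=\one\{u\in S\}$ on the left and $x_v=\one\{v\notin S\}$ on the right. An edge $uv$ then contributes $\beta^{x_u}\beta^{-x_ux_v}$. Put $b=\ln\frac2{1+e^{-J}}$. Since $\cosh^2(J/2)=1/\beta$, summing over a midpoint spin gives
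\[
 \sum_{z\in\{0,1\}}e^{Jz(x_u+x_v-1)}=(1+e^{-J})\,e^{b(x_u+x_v)}\beta^{-x_ux_v}.
\]
Take $h_u=\ln\lambda_u+\Delta(\ln\beta-b)$ on the left and $h_v=-\ln\lambda_v-\Delta b$ on the right. The vertex spins of~\eqref{eq:model} then encode a set with law $\mu$, and
\[
 Z_G(\blam,\beta)=(1+e^{-J})^{-m}\,Z\prod_{v\in V_R}\lambda_v.
\]

\section{Proof of the Stability Lemma}\label{app:stable}
For an instance and $z\in[0,1]$, define a quadratic form on functions on the nodes by
\[
 \HH_z(\varphi)=\sum_u\varphi_u^2+\sum_{uw}\frac{z^2\rho_{uw}^2(\varphi_u^2+\varphi_w^2)-2z\rho_{uw}\varphi_u\varphi_w}{1-z^2\rho_{uw}^2}.
\]
We use the same symbol for its matrix. Let $\varphi_u^z=\sum_Pz^{|P|}\gamma(P)$, summed over non-backtracking walks from $u$, including the trivial one. Let $W_{u\to w}^z$ be the same sum over walks whose first step is not to $w$. When these sums converge, $\varphi_u^z=W_{u\to w}^z+z\rho_{uw}W_{w\to u}^z$, and therefore
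\begin{equation}\label{eq:walk}
 W_{u\to w}^z=\frac{\varphi_u^z-z\rho_{uw}\varphi_w^z}{1-z^2\rho_{uw}^2},\qquad
 (\HH_z\varphi^z)_u=\varphi_u^z-\sum_{w\sim u}z\rho_{uw}W_{w\to u}^z=1.
\end{equation}

\begin{lemma}\label{lem:psd}
For every instance and every $z\in[0,1]$, the form $\HH_z$ is positive semidefinite.
\end{lemma}
\begin{proof}
A pinned node contributes only $\varphi_u^2$, so consider one connected component of the free nodes. By~\eqref{eq:phi}, $\HH_1$ is $-\nabla^2F$ at the maximizer, with coordinate $u$ scaled by $\sqrt{q_u(1-q_u)}$. So $\HH_1\succeq0$. By Perron--Frobenius there is $\varphi>0$ with $\HH_1\varphi\ge0$. Put $W_{u\to w}=(\varphi_u-\rho_{uw}\varphi_w)/(1-\rho_{uw}^2)$. Direct substitution gives
\[
 W_{u\to w}=(\HH_1\varphi)_u+(\mathsf BW)_{u\to w},\qquad
 (\mathsf BW)_{u\to w}:=\sum_{w'\sim u,\ w'\ne w}\rho_{w'u}W_{w'\to u}.
\]
If $W_{u\to w}<0$, then $\varphi_u<\varphi_w$ and some $W_{w'\to u}<0$. Repeating this gives an infinite strictly decreasing sequence of values of $\varphi$, which is impossible. So $W\ge0$. If $W_{u\to w}=0$, then again $\varphi_u<\varphi_w$, and $W$ vanishes on all predecessors of $u\to w$. Such an edge lies on no closed non-backtracking walk.

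Thus $W>0$ and $\mathsf BW\le W$ on every nonzero irreducible block of $\mathsf B$, and the spectral radius of $\mathsf B$ is at most $1$. For $z<1$ the sums $\varphi^z>0$ therefore converge, and $\HH_z\varphi^z=\one$. A symmetric matrix with nonpositive off-diagonal entries that maps a positive vector to a positive vector is positive definite.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Suppose $\xi>1$ and put $z_0=\xi^{-1/4}<1$. In this proof constants may depend on $\pi$. We read sums over nodes and edges as $\pi$-expectations per midpoint. Thus a node sum is the expected value at the root plus $1/\Delta$ times the expected values at its two neighbors, and an edge sum runs over the two root edges. For $\pi_\omega$ these are the ordinary sums divided by $m$.

By~\eqref{eq:growth}, the total weight of paths of length $\ell$ is $\asymp z_0^{-\ell}$. For both bounds, compare with the paths counted by $w_i$ by deleting a bounded number of end edges. So for $z_0/2\le z<z_0$,
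\[
 \chi(z):=\sum_u\varphi_u^z\asymp\frac1{z_0-z},\qquad \chi'(z)\asymp\chi(z)^2.
\]

We next bound $\sum_u(\varphi_u^z)^2$. Two paths from $u$ share an initial segment of length $\ell_0$, and then continue along disjoint edges for lengths $\ell_1,\ell_2$. Move the root to the node where they separate. We obtain three paths, and the nontrivial ones leave this node through different edges. The common segment is counted twice, and we bound one copy of its weight by $\theta^{\ell_0}$. After its first edge is deleted, each nontrivial path has weight comparable to a function of the data beyond that edge. At most two applications of~\eqref{eq:QI} bound the expectation by a product. Hence
\[
 \sum_u(\varphi_u^z)^2\le C\sum_{\ell_0,\ell_1,\ell_2\ge0}\theta^{\ell_0}(z/z_0)^{\ell_1+\ell_2}\le C\chi(z)^2.
\]

Truncating $\varphi^z$ to paths of bounded length gives a continuous function of finitely many marks. Lemma~\ref{lem:psd} for these functions passes to the weak limit $\pi$. Removing the truncation in $L^2$ gives $\HH_{z'}(\varphi^z)\ge0$ for all $z'\in[0,1]$.

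By~\eqref{eq:walk}, $\HH_z(\varphi^z)=\chi(z)$. Differentiating each edge term and using~\eqref{eq:walk} again,
\[
 \frac{\partial}{\partial z'}\HH_{z'}(\varphi^z)\Big|_{z'=z}=-2\sum_{uw}\rho_{uw}W_{u\to w}^zW_{w\to u}^z=-\chi'(z).
\]
The last equality counts paths with a marked edge. Since $\rho_{uw}\le\theta<1$, the second derivative in $z'\in[0,1]$ is at most $C\sum_u(\varphi_u^z)^2$ in absolute value. So for $0<\epsilon\le1-z_0$,
\[
 0\le\HH_{z+\epsilon}(\varphi^z)\le\chi(z)-c\epsilon\chi(z)^2+C\epsilon^2\chi(z)^2.
\]
Fix $\epsilon$ small and let $z\uparrow z_0$. Then $\chi(z)\to\infty$ and the right side becomes negative, a contradiction.
\end{proof}

\end{document}
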